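# DEGENERACY CAN FORCE EXPONENTIALLY MANY RETURNS TO ONE VERTEX IN LEMKE'S ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The lexicographic rule makes Lemke's algorithm finite on every degenerate linear complementarity problem. This paper asks whether some tie-breaking rule also keeps the number of pivots within a polynomial factor of the number of vertices. The answer is no.

For every $m$, a problem of order $9m$ is constructed whose matrix has integer entries between 1 and 41. With the covering vector $(1,\dots,1)$, it has at most $11m+2$ almost complementary vertices, and the algorithm never makes more than five consecutive pivots at any of them. Yet, however ties are broken, the algorithm cannot terminate before it has arrived at one particular vertex $2^m$ times. The bound of $2^m$ pivots survives every sufficiently small perturbation of the constant column. It also holds for the symmetric Lemke–Howson algorithm with a specified missing label. For P-matrices and positive semi-definite matrices, by contrast, the algorithm never returns to a vertex it has left.

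# PART I

# RETURNS THAT NO TIE-BREAKING RULE CAN AVOID

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The linear complementarity problem $(q,M)$ asks for $w,z\ge 0$ with $w=q+Mz$ and $w^Tz=0$. Lemke's algorithm [10] introduces a covering vector $e>0$ and an artificial variable $z_0$, and works with the system

$$w=q+z_0e+Mz, \tag{1}$$

$$w\ge 0,\quad z\ge 0,\quad z_0\ge 0, \tag{2}$$

$$w^Tz=0. \tag{3}$$

Let $\Lambda$ be the set of points satisfying (1)–(3). A *vertex* is a point of $\Lambda$ that is an extreme point of the polyhedron (1), (2). Every pivot takes place at a vertex. In a degenerate problem, many bases may describe the same vertex, and several variables may tie for leaving the basis.

A poor choice among tied variables can cause circling [8], which the lexicographic rule prevents [7]. Chang [4] proved that a least-index rule, similar to Bland's rule [3] for the simplex method, suffices when $M$ is a P-matrix or is positive semi-definite. For the principal pivoting method, this was extended to sufficient matrices in [5]. Chang also gave a positive matrix on which the rule fails, noted that $z_0$ can vary during the circling, and asked why general matrices behave differently.

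Finiteness does not say what degeneracy costs. In linear programming the cost is local. The simplex method never returns to a vertex it has left, so the only danger is *stalling*, a long sequence of pivots at one vertex. Kukharenko and Sanità [9] showed that suitable choices limit each stall to a linear number of pivots; see also [2]. For complementary pivoting, exponentially long paths were found by Murty [13], Morris [12], and Savani and von Stengel [14]. Those paths have exponentially many distinct vertices, so their length is not due to degeneracy.

We show in this part that, for general matrices, degeneracy can have an exponential cost under every rule. In our examples $M$ is positive, $e=(1,\dots,1)^T$, and the whole of $\Lambda$ is a connected graph with $O(n)$ vertices. The solution is three edges from the first vertex, and every stall has at most five pivots. Nevertheless, every terminating execution arrives at one vertex at least $2^{n/9}$ times. The rule may use randomness, unlimited memory, or advance knowledge of the solution.

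As in the earlier exponential examples, the construction is recursive, and each level runs the level below it forward and backward. The new feature is that all these traversals pass through the same points. The progress of the higher levels is recorded only in the choice of degenerate basis, and no choice among ties can advance that record prematurely.

## 2. A brief review of Lemke's algorithm

Assume $q\not\ge0$. We write $\langle v,v'\rangle$ for the pivot in which $v$ leaves the basis and $v'$ enters it.

**Step 0.** Start on the *primary ray*, where $z=0$ and $z_0$ is large. Decrease $z_0$ until some $w_i$ reaches zero, and pivot $\langle w_i,z_0\rangle$. The driving variable is $z_i$.

**Step 1.** Increase the driving variable as far as (2) allows. If there is no limit, stop. Otherwise choose any *blocking* variable, that is, any decreasing basic variable which is now zero, and exchange it with the driving variable.

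**Step 2.** If $z_0$ has left the basis, stop with a solution. Otherwise take the complement of the exiting variable as the driving variable, and return to Step 1.

A *run* is any execution of this algorithm, finite or infinite, with arbitrary choices among ties. The motion preceding a pivot is a *step*; it may have length zero. A complementary pair *vanishes* at a point if both its members are zero there. A pivot other than the last can occur only in a vanishing pair.

During a step, let $C$ consist of the driving variable and the basic variables other than $z_0$. On the primary ray, let $C=\{w_1,\dots,w_n\}$. Then $C$ contains exactly one member of each pair, and the other member is zero throughout the step. A pivot replaces the exiting variable in $C$ by its complement.

Each variable $v$ has a *rate* $\dot v$ in each step, including steps of length zero. The rates satisfy the homogeneous form of (1), and they are zero outside $C\cup\{z_0\}$. The exiting variable has a negative rate before a pivot, and its complement has a positive rate afterward. Hence:

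**(R)** *In a pivot on the pair $(v,\bar v)$, the rate of $v-\bar v$ is nonzero and has the same sign before and after the pivot.*

## 3. Construction of the examples

### 3.1. A system of nine pairs

A *cell* consists of an unrestricted variable $t$ and nine complementary pairs of nonnegative variables:

$$(a_i,b_i),\quad (u_i,\bar u_i)\quad (i=1,2,3),\qquad (r,\bar r),\quad (f,\bar f),\quad (g,\bar g).$$

Subscripts are read modulo 3. The pairs $(a_i,b_i)$ are called *switches*. With $B=b_1+b_2+b_3$, the equations of the cell are

$$a_i+b_i=t-2u_{i-1}, \tag{4}$$

$$u_i-\bar u_i=2b_i-2b_{i-1}-t-1, \tag{5}$$

$$r-\bar r=2B-5t, \tag{6}$$

$$f-\bar f=t-2B-1, \tag{7}$$

$$g-\bar g=2B-5t-1. \tag{8}$$

Cells will be joined through the two linear functions

$$y=t-2B+6r,\qquad h=f-g .$$

Let $\Gamma$ be the set of nonnegative complementary solutions of (4)–(8). By (5)–(8) and then (4), a point of $\Gamma$ is determined by $t$ and $b=(b_1,b_2,b_3)$. We name the following subsets.

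- The *origin* $O$ is the point $t=0$, $b=0$.
- For $s\in\{0,1\}^3$, the *spoke* $s$ is given by $b=ts$, $0<t\le1$. Its *tip* is the point with $t=1$, and its *weight* is $s_1+s_2+s_3$.
- For $s=000$ and $s=111$, the *tail* $s$ is given by $b=ts$, $t>1$.
- For $i=1,2,3$, the *bridge* $i$ is given by $1<t\le2$, $b_i=t$, $b_{i-1}=0$, $b_{i+1}\in\{0,2-t\}$.

Bridge $i$ consists of two segments meeting at $t=2$. It joins the tips of the two spokes with $s_i=1$ and $s_{i-1}=0$. Thus the bridges match the three spokes of weight 1 with the three of weight 2.

The eight tips and the three bridge points with $t=2$ are the *corners*. The origin, the spokes and the bridges form the *core*.

**Lemma 1.** *The set $\Gamma$ is the union of the core and the two tails. The values of $y$ and $h$ are as follows.*

| Part of $\Gamma$ | $y$ | $h$ |
|---|---|---|
| origin | $0$ | $0$ |
| spokes $000$ and $111$ | $t$ | $0$ |
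| other spokes, and bridges | $t-2B<0$ | $0$ |
| tail $000$ | $t$ | $t-1$ |
| tail $111$ | $t$ | $1-t$ |

*At $O$ the switches and $(r,\bar r)$ vanish, while $\bar u_i=\bar f=\bar g=1$. At each corner exactly one pair vanishes, and each of its members is positive on one of the two segments meeting there. At all other points no pair vanishes.*

**Proof.** By (4), $0\le b_i\le t$. If $u_i>0$, then (5) gives $b_i-b_{i-1}>(t+1)/2$. If also $u_{i+1}>0$, then $b_{i+1}-b_{i-1}>t+1$, which is impossible. Any two subscripts are consecutive modulo 3, so at most one $u_i$ is positive.

Suppose $u_i>0$. By (4) and complementarity, $b_i$ and $b_{i-1}$ lie in $\{0,t\}$. Hence $b_i=t$, $b_{i-1}=0$ and $u_i=t-1$. Then $a_{i+1}+b_{i+1}=2-t$, and the point lies on bridge $i$.

Suppose all $u_i$ are zero. Then $b=ts$ for some $s\in\{0,1\}^3$. If $s$ is not constant, there is exactly one $i$ with $s_i=1$ and $s_{i-1}=0$, and (5) gives $\bar u_i=1-t$. So $t\le1$ unless $s$ is constant. Conversely, substitution shows that all the listed points belong to $\Gamma$.

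On the spoke and tail $000$, the right sides of (6), (7), (8) are $-5t$, $t-1$, $-5t-1$. On the spoke and tail $111$, they are $t$, $-5t-1$, $t-1$. On the other spokes and the bridges, $t\le B\le2t$, so all three are negative. This gives the table.

The right side of (5) equals $t-1$ on bridge $i$ and its two spokes, and it is negative elsewhere. Away from $O$, the vanishing pairs are therefore $(f,\bar f)$ at tip $000$, $(g,\bar g)$ at tip $111$, $(u_i,\bar u_i)$ at the ends of bridge $i$, and $(a_{i+1},b_{i+1})$ at its middle. In each case the positive member changes across the corner. □

### 3.2. A chain of cells

Take $m$ cells, distinguished by superscripts, and impose

$$y^{k}=h^{k-1},\qquad k=2,\dots,m. \tag{9}$$

Let $G$ be the set of points of $\Gamma^m$ satisfying (9). Let $\Omega$ be the point at which every cell is at $O$. At any other point of $G$, the *top cell* is the cell of largest number that is not at $O$.

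**Lemma 2.**

(a) *If cell $k$ is in the core, all higher cells are at $O$.*

(b) *If $k>1$ and cell $k$ is not at $O$, then cell $k-1$ is on a tail, with $t^{k-1}=1+|y^k|$. This is tail $000$ if $y^k>0$ and tail $111$ if $y^k<0$. All cells below $k-1$ are on tail $000$.*

(c) *The set $G$ is a connected graph with straight edges and $11m+1$ nodes. The nodes are $\Omega$ and the points whose top cell is at a corner. The only unbounded edges are the two on which cell $m$ is on a tail.*

**Proof.** By Lemma 1, $h=0$ exactly on the core, and $y=0$ exactly at $O$. Each nonzero value of $h$ is taken at exactly one point, which lies on a tail and has $y>0$. Repeated use of (9) gives (a) and (b).

A point with top cell $k$ is therefore determined by the position of cell $k$. This position ranges over the core without $O$ if $k<m$, and over $\Gamma\setminus\{O\}$ if $k=m$. On each segment of $\Gamma\setminus\{O\}$, the function $y$ is affine and has constant sign. By (b), the corresponding points of $G$ form a segment or a ray.

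As cell $k$ approaches $O$, the point tends to $\Omega$ if $k=1$. If $k>1$, it tends to a node with cell $k-1$ at tip $000$ or tip $111$. This proves (c). □

### 3.3. The chain as a problem with a positive matrix

Let $n=9m$ and $e=(1,\dots,1)^T$. Each cell contributes the variables

$$b_i,\ u_i,\ r,\ \bar f,\ g\quad\text{to } z,\qquad\qquad 5a_i,\ 5\bar u_i,\ \bar r,\ 5f,\ \bar g\quad\text{to } w .$$

Equations (4)–(8) become

$$\begin{aligned}
5a_i&=5t-10u_{i-1}-5b_i, & 5\bar u_i&=5t+5+5u_i-10b_i+10b_{i-1},\\
\bar r&=5t+r-2B, & 5f&=5t-5+5\bar f-10B,\\
\bar g&=5t+1+g-2B. &&
\end{aligned} \tag{10}$$

Put $\tau=t^m$. By (7), $h=t-2B-1+\bar f-g$. The links (9) are thus equivalent to

$$t^k=\tau+(m-k)+2B^k-2B^m+6\sum_{j=k+1}^{m}r^j+\sum_{j=k}^{m-1}(g^j-\bar f^j). \tag{11}$$

Substituting (11) into (10) gives

$$w=q^\circ+5\tau e+M^\circ z .$$

The entries of $M^\circ$ are integers between $-10$ and $30$, and those of $q^\circ$ are integers between $-5$ and $5m$. Now set

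$$K=11(m+51),\quad z_0=5\tau+K-11e^Tz,\quad q=q^\circ-Ke,\quad M=M^\circ+11ee^T. \tag{12}$$

After this change of variable, the equations of the chain are exactly (1). The entries of $M$ lie between 1 and 41. Those of $q$ are negative integers of size $O(m)$.

**Lemma 3.** *The variable $z_0$ is positive on all bounded edges of $G$. Tail $000$ of cell $m$ gives the primary ray. The set $\Lambda$ is obtained from $G$ by cutting off the other unbounded edge at a point, which is the unique solution of $(q,M)$.*

**Proof.** A cell contributes to $e^Tz$ the amount 1 at $O$, at most 10 at a corner, 0 on tail $000$, and $10t$ on tail $111$. At a corner $|y|\le3$. So at a node of $G$, the cell just below the top cell has $t\le4$. By Lemma 2, $e^Tz\le m+50$ at every node. Hence $z_0>0$ at the nodes and on the bounded edges.

When cell $m$ is on tail $000$, we have $z=0$ and $z_0=5\tau+K$. When it is on tail $111$, we have $e^Tz=10\tau$ and $z_0=K-105\tau$. The latter expression is zero at $\tau=K/105>1$. □

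## 4. Lemke's algorithm on the chain

Fix any run on the problem (12). Initially $f^k\in C$ for every $k$.

A *passage through cell $k$* begins with a pivot in which $f^k$ or $g^k$ leaves $C$. It is *completed* by the next pivot, if there is one, in which $f^k$ or $g^k$ joins $C$. By Lemma 1, these pivots occur at tip $000$ for $f^k$ and at tip $111$ for $g^k$.

The variables $\bar f^k$ and $\bar g^k$ are never both zero. Hence a passage is in progress exactly when neither $f^k$ nor $g^k$ is in $C$. During a passage $h^k=0$, so cell $k$ is in the core, and $z_0>0$ by Lemma 3.

**Lemma 4.**

(a) *Suppose a cell is at $O$ at some point of a step. Let $\beta$ be the number of its variables $b_i$ in $C$. Then each of its switch variables in $C$ has rate $\dot t$, and*

$$\dot r-\dot{\bar r}=(2\beta-5)\,\dot t,\qquad \dot y=c\,\dot t,\qquad \dot h=0. \tag{13}$$

*Here $c=1-2\beta$ if $\bar r\in C$, and $c=10\beta-29$ if $r\in C$. In particular, neither $2\beta-5$ nor $c$ is zero.*

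(b) *During a passage through cell $k$, every variable of a higher cell has rate zero.*

**Proof.** The variables $\bar u_i,\bar f,\bar g$ are positive at $O$, so they belong to $C$. Thus $\dot u_i=\dot f=\dot g=0$. Equation (4) gives the rates of the switch variables, and hence $\dot B=\beta\dot t$. Equation (6) and the definition of $y$ give (13).

During a passage through cell $k<m$, we have $\dot h^k=0$, and all higher cells are at $O$. By (9) and (13), $\dot t^{k+1}=0$. Equations (4)–(8) then show that all rates in cell $k+1$ are zero. The same argument applies to each higher cell in turn. □

A *stay* of cell $k$ is a maximal portion of the run during which that cell is at $O$. The lower cells may move during a stay. The next lemma limits what can be gained from the ties that occur there.

**Lemma 5.** *Every passage through cell $k$ has the following properties.*

(a) *Each stay of cell $k$ contains at most one pivot in its switches.*

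(b) *If the passage begins with $f^k$ leaving $C$, it can be completed only by $g^k$ joining $C$, and vice versa.*

(c) *A completed passage contains at least two stays of cell $k$. If $k>1$, it contains at least two completed passages through cell $k-1$.*

**Proof.** We use induction on $k$. By Lemma 4(b), no pivot occurs in a higher cell during the passage.

*Motion away from the origin.* While cell $k$ is not at $O$, the lower cells are on tails, and none of their pairs vanishes. A pivot can then occur only at a corner of cell $k$, in its one vanishing pair. After this pivot, if the passage is still in progress, every variable with a negative rate is positive. The next step therefore has positive length and follows the other segment at that corner. It stops exactly at the far end of the segment, where a decreasing variable first reaches zero.

Thus cell $k$ first moves inward along spoke $000$ or $111$. Whenever it leaves $O$ along a spoke of weight 1 or 2, it crosses the bridge and returns along the matching spoke. If it leaves along spoke $000$ or $111$, the passage is completed at the tip.

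*The events of a stay.* Suppose $k>1$. When cell $k$ arrives at $O$, cell $k-1$ is coming from a tail, so $f^{k-1}$ or $g^{k-1}$ is in $C$. Whenever one of these is in $C$ during the stay, cell $k-1$ is in the core with $\bar f^{k-1}=0$ or $\bar g^{k-1}=0$. It is therefore at tip $000$ or $111$, and only one pair vanishes in the cells below $k$. A pivot in that pair begins a passage through cell $k-1$. Until that passage is completed, cell $k$ neither moves nor pivots, by Lemma 4(b).

For every $k$, then, a stay is a succession of events of three kinds. We compare the sign of $\dot t^k$ just before and just after each event.

*Case 1: a pivot in $(r^k,\bar r^k)$.* The number $\beta$ does not change. By (R) and (13), $\dot t^k$ is nonzero and keeps its sign.

*Case 2: a passage through cell $k-1$.* If it is never completed, it is the last event. Otherwise the inductive hypothesis (b) applies. If $f^{k-1}$ leaves $C$ at the start, then $g^{k-1}$ joins $C$ at the end, and $\dot h^{k-1}<0$ both before and after the passage. In the opposite case, $\dot h^{k-1}>0$ both before and after. The coefficient $c$ of cell $k$ has not changed. By (9) and (13), $\dot t^k$ is nonzero and keeps its sign.

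*Case 3: a pivot in a switch of cell $k$.* By Lemma 4(a), $\dot t^k<0$ before the pivot and $\dot t^k>0$ after it.

The cell arrives at $O$ with $\dot t^k<0$, and it can depart only with $\dot t^k>0$. No event changes the sign from positive to negative. This proves (a). It also shows that a stay which ends contains exactly one switch pivot. On spoke $s$, we have $b_i\in C$ exactly when $s_i=1$. Hence *the spokes of arrival and departure differ in exactly one coordinate.*

*The whole passage.* Suppose the passage begins at tip $000$ and is completed. The first arrival has weight 0, so the first departure has weight 1. A departure of weight 1 is followed by an arrival of weight 2, and then by a departure of weight 1 or 3. The passage must therefore end along spoke $111$, as (b) asserts. Its first stay changes the weight from 0 to 1, and its last stay changes it from 2 to 3.

If the passage begins at tip $111$, the same argument applies with each weight $\beta$ replaced by $3-\beta$. The passage ends at tip $000$. Its first stay changes the weight from 3 to 2, and its last from 1 to 0.

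In both cases the first and last stays are distinct. For each of them, $y^k$ has opposite signs on the spokes of arrival and departure. If $k>1$, Lemma 2(b) shows that cell $k-1$ is on one tail before the stay and on the other tail after it. So each of the two stays contains a completed passage through cell $k-1$. This proves (c). □

The main result follows.

**Theorem 1.** *For each $m\ge1$, the problem $(q,M)$ defined by (12) has order $9m$ and integer data, with $1\le M_{ij}\le41$ and $|q_i|=O(m)$. With $e=(1,\dots,1)^T$, it has the following properties.*

(i) *The set $\Lambda$ is a connected graph with at most $11m+2$ vertices. The solution is unique, and three edges join it to the end of the primary ray.*

(ii) *No run of Lemke's algorithm makes more than five consecutive pivots at one vertex.*

(iii) *Every finite run ends at the solution. Before doing so, it arrives at $\Omega$ from another vertex at least $2^m$ times, and it traverses one fixed edge at least $2^{m-1}$ times.*

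**Proof.** (i) By Lemmas 2 and 3, every point of $\Lambda$ other than the $11m+1$ nodes and the solution is interior to a segment of $\Lambda$. Such a point is not a vertex. Since $y>0$ on both spoke $000$ and spoke $111$, the corresponding edges of cell $m$ have the same inner end. These two edges and tail $111$ form the required path.

(iii) The first pivot removes $f^m$ from $C$ and begins a passage through cell $m$. During this passage the point lies on the bounded edges of $G$, where $z_0>0$, so the run cannot stop. A finite run therefore completes the passage. By Lemma 5(b), it does so at tip $111$, and its next step ends at the solution.

By Lemma 5(c), the run contains at least $2^{m-1}$ completed passages through cell 1. Each traverses spoke $000$ of that cell and contains two of its stays. By Lemma 2(a), cell 1 is at $O$ only at the point $\Omega$.

(ii) The proof of Lemma 5 shows that consecutive pivots at one point belong to a single stay of the lowest cell $k$ that is at $O$. They may begin with the completion of a passage through cell $k-1$. They may end with the start of another, after which the point moves. In between there is at most one switch pivot. Two pivots in $(r^k,\bar r^k)$ cannot be adjacent, because the variable that has just joined $C$ has a positive rate. There are thus at most three pivots in between, and at most five in all. □

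**Corollary.** *For each of these problems there is an $\varepsilon>0$ with the following property. If $\|q'-q\|<\varepsilon$, every finite run on $(q',M)$ with the same $e$ has at least $2^m$ pivots.*

**Proof.** The system (1) has finitely many bases. Choose $\varepsilon$ so that $q'<0$ and every basis infeasible for $q$ is infeasible for $q'$. Every basis in a run for $q'$ is then feasible for $q$. The rates do not depend on the constant column. A decreasing variable whose exchange with the driving variable preserves feasibility is a blocking variable. So the same pivots form a run for $q$, and Theorem 1 applies. □

Thus every small perturbation of $q$ that removes the degeneracy replaces a graph with $O(m)$ vertices by a set containing a path with at least $2^m$ vertices. Avis, Bremner and Seidel [1] found a related effect in vertex enumeration, where perturbation can greatly enlarge the object being computed.

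**Example.** For $m=1$, one run is

$$\langle f,z_0\rangle,\ \langle a_1,\bar f\rangle,\ \langle\bar u_1,b_1\rangle,\ \langle a_2,u_1\rangle,\ \langle u_1,b_2\rangle,\ \langle a_3,\bar u_1\rangle,\ \langle\bar r,b_3\rangle,\ \langle\bar g,r\rangle,\ \langle z_0,g\rangle .$$

It reaches $\Omega$ at the second pivot and departs along spoke $100$. It comes back along spoke $110$ at the sixth pivot, and then departs along spoke $111$.

**Remark.** Finite runs exist, since the lexicographic rule produces one [7]. That rule never repeats a set $C$. If $\Lambda$ has $V$ vertices and at most $d$ pairs vanish at each, it therefore makes at most $2^dV$ pivots. In Theorem 1, $d=4m$ and $V=O(m)$. The factor $2^d$ can thus be improved, by any rule, at most by a constant factor in the exponent.

# PART II

# MATRICES WITHOUT RETURNS, AND SYMMETRIC GAMES

## 1. Introduction

The cost found in Part I comes from returning to vertices already left. We show here that such returns cannot occur for the two classes of matrices treated in [4]. This identifies one difference between those classes and positive matrices. We then transfer Theorem 1 of Part I to the symmetric form of the Lemke–Howson algorithm.

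## 2. P-matrices and positive semi-definite matrices

The following proposition is included for comparison, and its ingredients are classical. The monotonicity of $z_0$ is discussed in [4], and the short pivot sequence in (b) is that of Stickney and Watson [15]. We use two facts from [6]. Both classes are preserved by principal pivoting and by taking principal submatrices. Also, a P-matrix $N$ gives a solvable problem for every constant column, and for every $\zeta\ne0$ there is an $i$ with $\zeta_i(N\zeta)_i>0$.

**Proposition.**

(a) *If $M$ is a P-matrix or is positive semi-definite, no run returns to a point it has left.*

(b) *If $M$ is a P-matrix and $\Lambda$ has $V$ vertices, some run terminates within $nV$ pivots.*

**Proof.** (a) Call a step *regular* if $C$ is a basic set for (1) and $\dot z_0<0$. The first step is regular. In a regular step, write the system as

$$x=\bar q+z_0\bar e+\bar Mx',$$

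where $x$ lists the variables of $C$ and $x'$ their complements. A blocking variable $x_i$ has $\bar e_i>0$. In the next step take $\dot x_i'=1$. Row $i$ gives $\dot z_0=-\bar m_{ii}/\bar e_i$. If $\bar m_{ii}>0$, this step is regular. That is always the case for a P-matrix.

Suppose $M$ is positive semi-definite and $\bar m_{ii}=0$. Then $\dot z_0=0$, so $\dot w=M\dot z$. Since $\dot z^T\dot w=0$, we get $(M+M^T)\dot z=0$. Let $(\dot w^*,\dot z^*,-1)$ be the rates of $(w,z,z_0)$ in the preceding regular step. Then

$$\dot z^T\dot w^*+\dot w^T\dot z^*=-e^T\dot z+\dot z^T(M+M^T)\dot z^*=-e^T\dot z .$$

Only pair $i$ contributes to the left side, and it contributes $-\bar e_i$. Hence $e^T\dot z>0$.

If $x_j$ blocks this step, then $\bar m_{ji}<0$, so $\bar m_{ij}=-\bar m_{ji}>0$. The principal submatrix on $\{i,j\}$ is nonsingular. In the following step, row $i$ gives $\dot z_0=-\bar m_{ij}/\bar e_i<0$, so that step is regular.

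It follows that $(-z_0,e^Tz)$ increases lexicographically in every step of positive length. This proves (a).

(b) On arriving at a vertex with $z_0=0$, let $z_0$ leave the basis. At any other vertex, let $D$ index the vanishing pairs, and put $p=-\bar e_D$ and $N=\bar M_{DD}$. The blocking variables are those with $p_i<0$. Choosing one performs a principal pivot on $(p,N)$. The run leaves the vertex as soon as $p\ge0$.

Let $\omega=p+N\zeta$ be a solution of $(p,N)$, written in the current basis. If $\zeta\neq0$, there is an $i$ with $\zeta_i(N\zeta)_i>0$. Then $\omega_i=0$ and $p_i=-(N\zeta)_i<0$. The pivot on $i$ reduces by one the number of nonbasic variables that are positive in this solution. After at most $|D|$ such pivots, $\zeta=0$ and $p\ge0$. By (a), each vertex is visited at most once. □

For these matrices, a rule is finite as soon as it cannot remain forever at one vertex. For the positive matrices of Part I, every rule leaves every vertex within five pivots, and the whole difficulty lies in the returns.

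## 3. The symmetric Lemke–Howson algorithm

Let $A$ be a positive square matrix with indices $0,1,\dots,n$, and consider the polytope

$$\xi\ge0,\qquad \sigma=\mathbf 1-A\xi\ge0 .$$

Its nonzero points with $\xi^T\sigma=0$ are, after normalization, the symmetric equilibria of the game $(A,A^T)$. The symmetric Lemke–Howson algorithm [11], [14] with missing label 0 starts at $\xi=0$ and increases $\xi_0$. It performs complementary pivots until $\xi_0$ or $\sigma_0$ leaves the basis.

**Theorem 1.** *For every $m\ge1$ there is a positive integer matrix $A$ of order $9m+1$ whose polytope has at most $11m+3$ vertices satisfying $\xi_i\sigma_i=0$ for all $i\ne0$. However ties are broken, every finite run of the symmetric Lemke–Howson algorithm with missing label 0 arrives at one of these vertices at least $2^m$ times.*

**Proof.** With $q$, $M$ and $e$ as in (12), put

$$A=\begin{bmatrix}42&42e^T\\ 42e-q&42ee^T-M\end{bmatrix}.$$

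This matrix is positive. Write $\xi=(\xi_0,\xi')$ and $\sigma=(\sigma_0,\sigma')$. The equations of the polytope are

$$\sigma'=\xi_0q+\sigma_0e+M\xi',\qquad \sigma_0+42(\xi_0+e^T\xi')=1 .$$

Hence $(w,z,z_0)=(\sigma',\xi',\sigma_0)/\xi_0$ is a projective bijection from the part of the polytope with $\xi_0>0$ onto the polyhedron (1), (2).

If $\xi_0=0$ and $\xi'\neq0$, then $\sigma'>0$ because $M$ is positive, and so $\xi'^T\sigma'>0$. The almost complementary points are therefore $\xi=0$ and the preimages of the points of $\Lambda$. This gives the vertex count.

The bijection preserves segments and zero coordinates. It also preserves the sign of the rate of a variable at a point where that variable is zero. The first step from $\xi=0$ corresponds to the primary ray. By induction, later steps correspond to steps of Lemke's algorithm with the same blocking variables. A step ending at $\xi_0=0$ would correspond to an unblocked step, and the proof of Theorem 1 of Part I shows that none occurs. Every run thus corresponds to a run on $(q,M)$, and that theorem applies. □

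**Remark 1.** The lower bounds concern the specified covering vector and missing label. They do not cover perturbations of $M$ or $e$, or methods that abandon the complementary pivot rule.

**Remark 2.** Two questions are not settled here. The first is whether a linear number of vertices can coexist with exponentially many forced pivots in the two-polytope Lemke–Howson algorithm for bimatrix games. The usual embedding as an imitation game does not show this, because the second polytope has a separate vertex for each set $C$. The second is whether, for general matrices, a single stall can be exponentially long under every tie-breaking rule.

## BIBLIOGRAPHY

[1] D. AVIS, D. BREMNER and R. SEIDEL, "How good are convex hull algorithms?" Computational Geometry 7 (1997), 265–301.

[2] A. E. BLACK, S. KAFER and L. SANITÀ, "Escaping degeneracy by following shadow edges," arXiv:2610.12130, 2026.

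[3] R. G. BLAND, "New finite pivoting rules for the simplex method," Mathematics of Operations Research 2 (1977), 103–107.

[4] Y.-Y. CHANG, "Least-index resolution of degeneracy in linear complementarity problems," Technical Report 79-14, Department of Operations Research, Stanford University, 1979.

[5] R. W. COTTLE and Y.-Y. CHANG, "Least-index resolution of degeneracy in linear complementarity problems with sufficient matrices," SIAM Journal on Matrix Analysis and Applications 13 (1992), 1131–1141.

[6] R. W. COTTLE, J.-S. PANG and R. E. STONE, The Linear Complementarity Problem, Academic Press, Boston, 1992.

[7] B. C. EAVES, "The linear complementarity problem," Management Science 17 (1971), 612–634.

[8] M. M. KOSTREVA, "Cycling in linear complementarity problems," Mathematical Programming 16 (1979), 127–130.

[9] K. KUKHARENKO and L. SANITÀ, "On the number of degenerate simplex pivots," arXiv:2311.15799, 2023.

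[10] C. E. LEMKE, "Bimatrix equilibrium points and mathematical programming," Management Science 11 (1965), 681–689.

[11] C. E. LEMKE and J. T. HOWSON, Jr., "Equilibrium points of bimatrix games," Journal of the Society for Industrial and Applied Mathematics 12 (1964), 413–423.

[12] W. D. MORRIS, Jr., "Lemke paths on simple polytopes," Mathematics of Operations Research 19 (1994), 780–789.

[13] K. G. MURTY, "Computational complexity of complementary pivot methods," Mathematical Programming Study 7 (1978), 61–73.

[14] R. SAVANI and B. VON STENGEL, "Hard-to-solve bimatrix games," Econometrica 74 (2006), 397–429.

[15] A. STICKNEY and L. WATSON, "Digraph models of Bard-type algorithms for the linear complementarity problem," Mathematics of Operations Research 3 (1978), 322–333.
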